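# Minimax Optimal Q-learning with High-Dimensional Bellman-Complete Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Q-learning variants are designed to remove overestimation bias. We determine how much any method can gain over uncorrected Q-learning in the worst case. Consider discounted MDPs with horizon $H\ge2$, at most $A\ge2$ actions per state and at most $d\ge5$ Bellman-complete linear features. The data are $n$ independent transitions with known feature covariance and coverage coefficient $\kappa$. Put $D=\min\{d,H\ln A\}$. For $\kappa\ge CD$, we prove that the minimax policy loss equals $\min\{H,\sqrt{\kappa H^4D/n}\}$ up to universal constants. When $d\ge H\ln A$, this rate is attained by Watkins' Q-learning on whitened features, with a nonstationary output policy and no bias correction. Its sample complexity, $O(\kappa H^5\ln A/\epsilon^2)$, depends on the dimension only through $\kappa$. If also $\kappa\ge CD^2$ and $n$ is large, its mean-squared error is minimax optimal up to a factor $O(\ln 2D)$. Under further conditions on mixing, coverage and sample size, both optimality statements extend to a single trajectory.

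## 1 Introduction

The optimal Q-function of a Markov decision process (MDP) solves the Bellman equation. Q-learning [25] approximates this solution from observed transitions, and it is combined with function approximation when the state space is large. We consider linear features and data that the learner does not choose: either independent transitions or one trajectory of a fixed behavior policy.

Each Q-learning update maximizes over noisy estimates, which leads to overestimation [22]. In the tabular case the cost of this effect is known. With $H=1/(1-\gamma)$, Q-learning needs about $H^4/\epsilon^2$ samples per state-action pair [18], while the minimax rate is $H^3/\epsilon^2$ [2, 24]. The additional factor $H$ is thus an avoidable defect of the algorithm.

We show that with high-dimensional Bellman-complete features, the cost of maximization belongs to the statistical problem itself. It is a factor $H\ln A$, and in the worst case every algorithm pays it.

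**Related Work.** Double Q-learning [11] and Maxmin Q-learning [15] change the estimator of the maximum. The 2RA Q-learning of Schmitt-Förster and Sutter [21], which motivated this work, is formulated for linear features. It controls the bias by averaging several parameter vectors and minimizing over a ball around their mean. With a unique optimal policy and suitable tuning, 2RA and averaged Double Q-learning have the same asymptotic mean-squared error as Watkins' method [21, 27]. In that limit the maximum is locally linear, so these results leave open what bias control can achieve when actions are nearly tied.

Under Bellman completeness, evaluating a fixed policy takes on the order of $\kappa H^4/\epsilon^2$ samples, where $\kappa$ measures coverage [10]. Guarantees for policy optimization based on uniform convergence pay in addition the log-size of the function class, which is about $d$ for linear features [6, 28]. The horizon dependence for general classes is revisited in [9]. The closest result on Q-learning is that of Agarwal et al. [1]. Their target-network variant reaches sup-norm error $\epsilon$ with $\widetilde O(\kappa C_\Phi^2H^5/\epsilon^2)$ samples, where the entropy term $C_\Phi^2$ can be of order $d$. For linear MDPs with a simulator and unrestricted action sets, the rate for small $\epsilon$ is $\widetilde\Theta(d^2H^3/\epsilon^2)$ [14, 26]. Linear dependence on $d$ is known under an additional anchor assumption [29].

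We use several known ideas. That $H\ln A$ can replace the logarithm of the number of states goes back to sparse sampling [12]. Smoothing the maximum norm by a $p$-norm, with $p$ logarithmic in the table size, appears in [7]. Our output policy follows [20, 3]. The lower bounds use hypercube testing, as in [26], and moment matching [17, 5].

**Contribution.** All results assume exact Bellman completeness and coverage of all feature vectors (Assumption 2.1). Except in Proposition A.1, the feature covariance is known. Write $D=\min\{d,H\ln A\}$.

- For independent data, whitened Q-learning has pointwise error and policy loss $O(\sqrt{\kappa H^5\ln A/n})$, with a nonstationary policy (Theorem 3.1). To our knowledge, this is the first bound under Bellman completeness with no dependence on the dimension or the number of states beyond $\kappa$.
- For large $n$, the factor $H\ln A$ affects only the positive part of its error (Theorem 3.2).
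- For $d\ge5$ and $\kappa\ge CD$, we prove a lower bound for all algorithms and obtain the minimax policy loss up to constants. For $\kappa\ge CD^2$ and large $n$, we bound the estimation error from below to within a logarithm (Theorem 3.3, Corollary 3.2).
- The upper bound extends to a mixing trajectory with an additional lower-order term. The lower bounds extend if $\kappa$ is larger by a factor $H$.

## 2 Problem Setting

Consider an MDP with a finite state space $\mathcal S$, at most $A\ge2$ actions per state, and set of state-action pairs $\mathcal X$. It has kernel $P$, reward $r:\mathcal X\to[0,1]$, discount factor $\gamma\in[1/2,1)$ and initial state $s_0$. Let $H=1/(1-\gamma)$. For $Q:\mathcal X\to\mathbb R$, put
$$V_Q(s)=\max_aQ(s,a),\qquad TQ=r+\gamma PV_Q .$$
Then $Q^\star$ is the fixed point of $T$, and $V^\star=V_{Q^\star}$. For a decision rule $\pi$, write $P^\pi Q(x)=\sum_{s'}P(s'|x)Q(s',\pi(s'))$.

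The learner observes $n$ transitions $(X_t,S_t')$ in one of two models.

- *Independent model.* The transitions are i.i.d., with $X_t\sim\mu$ and $S'_t\sim P(\cdot|X_t)$.
- *Trajectory model.* The pairs $X_t=(S_t,A_t)$ form a stationary chain with marginal $\mu$ under a fixed behavior policy, and $S_t'=S_{t+1}$. The chain has total-variation mixing time $\tau$ at threshold $1/4$.

The features $\phi(x)$ have dimension at most $d$. We call the functions $Q_\theta=\phi^\top\theta$ *linear* and set $\Sigma=\mathbb E_\mu[\phi\phi^\top]$.

**Assumption 2.1 (Completeness and coverage).**

(i) $TQ_\theta$ is linear for every $\theta$.

(ii) $\Sigma$ is invertible and $\phi(x)^\top\Sigma^{-1}\phi(x)\le\kappa$ for all $x\in\mathcal X$.

Part (i) holds for tabular and linear MDPs. Averaging (ii) over $\mu$ shows that $\kappa$ is at least the number of features. In the tabular case one can take $\kappa=1/\min_x\mu(x)$.

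The learner knows $\phi,r,\gamma,s_0,\Sigma$ and $\kappa$. It may return any history-dependent randomized policy $\widehat\pi$, whose *loss* is $V^\star(s_0)-\mathbb E[V^{\widehat\pi}(s_0)]$. Throughout, $c$ and $C$ denote positive universal constants, and
$$D=\min\{d,H\ln A\},\qquad \varepsilon_n=\sqrt{\kappa H^5\ln A/n}.$$

## 3 Q-learning with Whitened Features

To treat both models together, we process the data in blocks. A *block* consists of $b$ transitions $(X_i,S_i')$. Each $X_i$ has law $\mu$, and $S'_i$ has law $P(\cdot|X_i)$ given $X_i$ and the earlier transitions of the block.

Write $Q_k=Q_{\theta_k}$ and $V_k=V_{Q_k}$. Starting from $\theta_0=0$ and using a new block in each of $K$ steps, set
$$\theta_{k+1}=\theta_k+\frac{\alpha_k}{b}\sum_{i=1}^b\Sigma^{-1}\phi(X_i)\big(r(X_i)+\gamma V_k(S_i')-Q_k(X_i)\big).\tag{1}$$
For $b=1$ this is Watkins' Q-learning on the features $\Sigma^{-1/2}\phi$, that is, 2RA Q-learning with one estimate and radius zero. The gain $\Sigma^{-1}$ is classical [8], and without it the recursion may diverge [4, 1].

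Let $p$ be the smallest even integer with $p\ge2H\ln A$, so that $p\le4H\ln A$. We choose
$$\alpha_k=\frac{4H}{k+k_0},\qquad k_0=1024\,p\kappa H^2 .$$

Let $\pi_k$ be greedy for $Q_k$. Mark each index $k<K$ with probability $\alpha_k$, independently of everything else, and let $k_1>\dots>k_J$ be the marked indices. The output policy $\widehat\pi$ applies $\pi_K,\pi_{k_1},\dots,\pi_{k_J}$ at times $0,1,\dots,J$, and is arbitrary afterwards. It stores $O(H\ln(2+K))$ parameter vectors on average.

Our analysis does not control the error at all pairs simultaneously. For a random function $Z$ on $\mathcal X$, we use instead the norm
$$\|Z\|_{(p)}=\max_{x\in\mathcal X}\|Z(x)\|_p,\qquad \|Y\|_p=(\mathbb E|Y|^p)^{1/p}.$$

**Lemma 3.1 (Contraction in high moments).** For every random function $Z$ and every state $s$,
$$\big\|\max_a|Z(s,a)|\big\|_p\le e^{1/(2H)}\|Z\|_{(p)},\qquad\text{and}\qquad \gamma e^{1/(2H)}\le1-\tfrac1{2H}.$$
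In particular, $T$ is a $(1-\frac1{2H})$-contraction for $\|\cdot\|_{(p)}$.

*Proof.* Bound the maximum of the $p$-th powers by their sum, and use $A^{1/p}\le e^{1/(2H)}$. For $z=1/(2H)$ we have $\gamma\le(1-z)^2$ and $e^z\le(1-z)^{-1}$. The last claim follows from $|V_Q(s)-V_{Q'}(s)|\le\max_a|Q(s,a)-Q'(s,a)|$ and Minkowski's inequality. ∎

Section 3.1 turns this contraction into an error bound. Section 3.2 studies the sign of the error, and Section 3.3 proves the lower bounds.

### 3.1 Finite-Sample Convergence

**Theorem 3.1 (Finite-sample error).** Under Assumption 2.1, run (1) on $K$ independent blocks of length $b$, and put
$$\sigma_k^2=\frac{H^2k_0^2}{(k+k_0)^2}+\frac{64\,p\kappa H^4}{b\,(k+k_0)}.$$
Then $\|Q_K-Q^\star\|_{(p)}\le\sigma_K$. Moreover, for every state $s$,
$$\|V_K(s)-V^\star(s)\|_p\le1.3\,\sigma_K,\qquad V^\star(s)-\mathbb E[V^{\widehat\pi}(s)]\le3\sigma_K .$$
In the independent model, with $b=1$ and $K=n$, we have $\sigma_n\le66\,\varepsilon_n$.

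The proof uses the following elementary inequality.

**Lemma 3.2.** Let $Y$ be $\mathcal F$-measurable with $\|Y\|_p\le y$, and let $\mathbb E[\zeta|\mathcal F]=0$. Suppose that $0<pM\le y$ and
$$\big\|\mathbb E[|\zeta|^j\,|\,\mathcal F]\big\|_{p/j}\le vM^{j-2}\qquad(2\le j\le p).$$
Then $\|Y+\zeta\|_p^2\le y^2+2pv$.

*Proof.* Expand the even power. The term linear in $\zeta$ vanishes, so Hölder's inequality and $\sum_{j\ge2}1/j!<1$ give
$$\mathbb E(Y+\zeta)^p\le y^p+\sum_{j=2}^p\frac{p^j}{j!}\,y^{p-j}vM^{j-2}\le y^p\Big(1+\frac{p^2v}{y^2}\Big).$$
Now use $(1+z)^{2/p}\le1+2z/p$. ∎

*Proof of Theorem 3.1.* Write $t=k+k_0$, and let $F_k(B)=H^2k_0^2/t^2+16H^2B/t$ for $B\ge0$. Since $(t-2)(t+1)^2\le t^3$ and $(t-1)(t+1)\le t^2$, for any $k_0\ge2$ we have
$$\Big(1-\frac{\alpha_k}{2H}\Big)F_k(B)+\alpha_k^2B\le F_{k+1}(B).\tag{2}$$
Note that $\sigma_k^2=F_k(4p\kappa H^2/b)$ and $\sigma_k\le2H$.

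*Error recursions.* The kernel $G(x,y)=\phi(x)^\top\Sigma^{-1}\phi(y)$ satisfies
$$|G(x,y)|\le\kappa,\qquad \mathbb E_\mu[G(x,X)^2]\le\kappa,\qquad \mathbb E_\mu[G(x,X)f(X)]=f(x)\ \text{ for linear }f .$$
Let $\mathcal F_k$ be generated by the first $k$ blocks. By completeness, $TQ_k-Q_k$ is linear. Hence (1) reads
$$Q_{k+1}=(1-\alpha_k)Q_k+\alpha_kTQ_k+\alpha_k\xi_k,\qquad\mathbb E[\xi_k|\mathcal F_k]=0 .$$
Define $U_0=0$ and $U_{k+1}=(1-\alpha_k)U_k+\alpha_k(r+\gamma P^{\pi_k}U_k)$. The differences $\Delta_k=Q_k-Q^\star$ and $\Gamma_k=Q_k-U_k$ then obey
$$\begin{aligned}\Delta_{k+1}&=(1-\alpha_k)\Delta_k+\alpha_k\gamma P(V_k-V^\star)+\alpha_k\xi_k,\\ \Gamma_{k+1}&=(1-\alpha_k)\Gamma_k+\alpha_k\gamma P^{\pi_k}\Gamma_k+\alpha_k\xi_k .\end{aligned}\tag{3}$$
We show by induction that $\|\Delta_k\|_{(p)}\le\sigma_k$ and $\|\Gamma_k\|_{(p)}\le\sigma_k$. This holds for $k=0$ because $\sigma_0\ge H$. Assume it for $k$, and fix $x$.

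*Noise moments.* We have $\xi_k(x)=W^\star+W-\mathbb E[W|\mathcal F_k]$, where
$$W^\star=\frac1b\sum_iG(x,X_i)\big(r(X_i)+\gamma V^\star(S_i')-Q^\star(X_i)\big),\qquad W=\frac1b\sum_iG(x,X_i)\,f(X_i,S_i'),$$
and $f(y,s')=\gamma(V_k-V^\star)(s')-\Delta_k(y)$.

The summands of $W^\star$ are martingale differences. They are bounded by $\kappa H$ and have second moments at most $\kappa H^2$. Thus $\mathbb E[|W^\star|^j|\mathcal F_k]\le\kappa^{j-1}H^j/b$ for $j\ge2$.

For fixed $(y,s')$, Lemma 3.1 gives $\|f(y,s')\|_p\le2\sigma_k$. The current block is independent of $\mathcal F_k$. Jensen's and Minkowski's inequalities therefore give, for $2\le j\le p$,
$$\big\|\mathbb E[|W|^j|\mathcal F_k]\big\|_{p/j}\le\sum_{y,s'}\mu(y)P(s'|y)\,|G(x,y)|^j\,\|f(y,s')\|_p^j\le\kappa^{j-1}(2\sigma_k)^j .$$
Centering $W$ costs a factor $2^j$, and adding the two parts costs $2^{j-1}$. Using $\sigma_k\le2H$, we obtain
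$$\big\|\mathbb E[|\xi_k(x)|^j|\mathcal F_k]\big\|_{p/j}\le\Big(\frac{2\kappa H^2}{b}+32\kappa\sigma_k^2\Big)(16\kappa H)^{j-2}.\tag{4}$$

*Induction step.* In either line of (3), let $Y$ be the sum of the first two terms at $x$. Lemma 3.1 gives $\|Y\|_p\le y:=(1-\frac{\alpha_k}{2H})\sigma_k$. Take $\zeta=\alpha_k\xi_k(x)$ and $M=16\alpha_k\kappa H$. Then $y\ge\sigma_k/2\ge k_0\alpha_k/8\ge pM$, so Lemma 3.2 yields
$$\|Y+\zeta\|_p^2\le\Big(1-\frac{3\alpha_k}{4H}\Big)\sigma_k^2+64p\kappa\alpha_k^2\sigma_k^2+\frac{4p\kappa H^2}{b}\alpha_k^2\le\sigma_{k+1}^2 .$$
The last step uses $64p\kappa\alpha_k\le1/(4H)$ and (2). This completes the induction. The bound on $V_K$ follows from Lemma 3.1, since $e^{1/4}<1.3$.

*The policy.* Start from the zero function and, for $k=0,\dots,K-1$, apply $Q\mapsto r+\gamma P^{\pi_k}Q$ whenever $k$ is marked. Evaluated at $(s,\pi_K(s))$, the result is the expected discounted reward of $\widehat\pi$ in its first $J$ steps. It is therefore at most $V^{\widehat\pi}(s)$. The maps are affine, so averaging the result over the marks gives $U_K$. Hence
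$$V^\star(s)-\mathbb E[V^{\widehat\pi}(s)]\le\mathbb E\big[V^\star(s)-V_K(s)+\Gamma_K(s,\pi_K(s))\big]\le2.6\,\sigma_K .$$
Finally, for $b=1$ we have $\sigma_n^2\le1088\,p\kappa H^4/n\le66^2\varepsilon_n^2$. ∎

**Corollary 3.1 (Single trajectory).** Consider the trajectory model under Assumption 2.1, with $n\ge2$. Cut the data into segments of length $b=\tau\lceil2\log_2n\rceil$, and run (1) on every second segment. Then the loss is at most
$$C\varepsilon_n\Big(1+\frac{\varepsilon_n\tau\ln n}{H}\Big).$$
The same bound holds for the root-mean-squared error of $V_K(s_0)$ clipped to $[0,H]$.

*Proof.* From any starting pair, the chain is within $2^{-b/\tau}\le n^{-2}$ of $\mu$ after $b$ steps. The $K=\lfloor n/(2b)\rfloor$ retained segments can thus be coupled with independent stationary blocks, with failure probability at most $1/n$. A failure adds at most $H/n$ to the loss and $H^2/n$ to the mean-squared error. Now apply Theorem 3.1 with $K+k_0\ge n/(2b)$. ∎

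### 3.2 Estimation Bias

Theorem 3.1 bounds the mean-squared error by $H\ln A$ times the policy-evaluation rate $\kappa H^4/n$. The next result shows that underestimation does not contribute to this factor. The comparison with a fixed optimal policy is a known device; see [16]. We write $z^+=\max\{z,0\}$.

**Theorem 3.2 (One-sided error).** Consider the independent model under Assumption 2.1, with $b=1$ and $n\ge pk_0$. For every state $s$,
$$\mathbb E\big[\big((V^\star(s)-V_n(s))^+\big)^2\big]\le C\kappa H^4/n .$$

*Proof.* Let $\pi^\star$ be greedy for $Q^\star$. Define $\underline\Delta_0=\Delta_0$ and
$$\underline\Delta_{k+1}=(1-\alpha_k)\underline\Delta_k+\alpha_k\gamma P^{\pi^\star}\underline\Delta_k+\alpha_k\xi_k .$$
We have $(V_k-V^\star)(s)\ge\Delta_k(s,\pi^\star(s))$, so (3) and induction give $\Delta_k\ge\underline\Delta_k$. It thus suffices to bound $z_n$, where $z_k=\max_x\mathbb E[\underline\Delta_k(x)^2]$. Orthogonality and (4) give
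$$z_{k+1}\le(1-\alpha_k/H)^2z_k+130\,\kappa H^2\alpha_k^2 .$$
By (2), $z_n\le F_n(130\kappa H^2)$. For $n\ge pk_0$ this is at most $3104\,\kappa H^4/n$. ∎

### 3.3 Minimax Loss and Mean-Squared Error

Theorem 3.2 suggests that a good bias correction could save the factor $H\ln A$. We now show that it cannot. Let $\mathfrak M$ be the class of instances with horizon $H$, at most $A$ actions per state and at most $d$ features that satisfy Assumption 2.1 with a given $\kappa$.

**Theorem 3.3 (Minimax lower bounds).** Let $H\ge2$, $A\ge2$ and $d\ge5$. Assertions (i) and (ii) concern the independent model.

(i) If $\kappa\ge CD$, then for every $n$, every algorithm has loss at least $c\min\{H,\sqrt{\kappa H^4D/n}\}$ on some instance in $\mathfrak M$.

(ii) If $\kappa\ge CD^2$ and $n\ge\kappa H^2D\ln(2D)$, then every estimator $\widehat V$ satisfies, on some instance in $\mathfrak M$,
$$\mathbb P\left(|\widehat V-V^\star(s_0)|\ge c\sqrt{\frac{\kappa H^4D}{n\ln(2D)}}\right)\ge\frac3{16}.$$

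(iii) Both assertions hold in the trajectory model, on instances with $\tau\le42H$, provided that $\kappa\ge CHD$ and $\kappa\ge CHD^2$, respectively.

In the hard instances, the agent can set about $H\log_2A$ switches within one horizon, and each switch acts for about $H$ steps. The data reveal the effect of the switches only through *probes*, in which this effect is masked by a nearly fair coin.

**Construction.** Put $q=1/H$, $L=\lceil H\rceil\le3H/2$ and $\lambda=(1-q)(1-1/L)$. Let $m$ be the largest power of two with $2m+3\le d$ and $m\le L\lfloor\log_2A\rfloor$. Then $D/10\le m\le3D$. Partition $\{1,\dots,m\}$ into possibly empty sets $I_1,\dots,I_L$ of size at most $\lfloor\log_2A\rfloor$.

Let $h_1,\dots,h_m$ be either the rows of a Hadamard matrix, in which case we put $\ell=m$, or the unit vectors, in which case $\ell=1$. In both cases $\|h_i\|_2^2=\ell$ and $\sum_ih_ih_i^\top=\ell I$.

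The MDP has a known parameter $\eta\in(0,1/2]$ and an unknown parameter $w\in\mathbb R^m$ with $\|w\|_1\le1$. Its states are as follows.

- *Switch states* $(u,j)$, with $u\in\{0,\pm1\}^m$ and $1\le j\le L$. An action overwrites the coordinates of $u$ in $I_j$ by any string of zeros and ones. The resulting vector is called the *setting* of the state-action pair.
- *Gates* $\mathsf g(z)$, with $z\in\{\pm h_1,\dots,\pm h_m\}$. A gate has two actions, with settings $0$ and $z$.
- *Probes* $\mathsf p(z)$, for the same $z$, and two states $\oplus,\ominus$. These have one action each.

The reward is $1$ at $\oplus$ and $0$ elsewhere, and $s_0=(0,1)$. The features lie in $\mathbb R^{m+3}\times\mathbb R^m$, where the first factor has basis $e_0,e_1,\dots,e_m,e_\oplus,e_\ominus$. In the table, $j'$ is uniform on $\{1,\dots,L\}$.

| Pair | Feature | Next state and probability |
|---|---|---|
| setting $u$ | $(e_0,u)$ | $(u,j')$: $1-q$. $\ \oplus,\ominus$: $\frac q2(1\pm w^\top u)$. |
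| $\mathsf p(z)$, $z\in\{h_i,-h_i\}$ | $(e_i,z/4)$ | $\mathsf g(z)$: $\frac\lambda2$. $\ \oplus,\ominus$: $\frac12(1-\frac\lambda2\pm\frac q4w^\top z)$. |
| $s\in\{\oplus,\ominus\}$ | $(e_s,0)$ | $s$: $1-q$. A uniform probe: $q\eta$. $\ (0,j')$: $q(1-\eta)$. |

The behavior policy writes zeros at switch states and chooses setting $0$ at gates.

**Lemma 3.3 (Hard instances).**

(a) The features are Bellman complete. At a pair with setting $u$, the value of $Q^\star$ is a constant plus $\Lambda w^\top u$, where $\Lambda\ge H/18$ does not depend on $w$.

(b) Let $\nu=21m^2/(\kappa\ell)$. Suppose that $\nu\le1/3$ in the independent model, or $\nu\le2/(9H)$ in the trajectory model. Then there are $\eta$ and $\mu$, not depending on $w$, such that Assumption 2.1(ii) holds, the probes have total mass $\nu$, and no nonzero setting is observed. Given the past, each observed pair is a probe of a given index $i$ with probability at most $3\nu/m$. In the trajectory model, $\tau\le42H$.

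(c) For these choices, the laws of the data satisfy $\mathrm{KL}(\mathbb P_w\|\mathbb P_{w'})\le n\nu q^2\|w-w'\|_1^2/6$.

*Proof.* (a) Write a parameter as $(\vartheta,\beta)\in\mathbb R^{m+3}\times\mathbb R^m$, and let $V$ be the maximum over actions of the corresponding linear function. For $z=\pm h_i$,
$$\frac1L\sum_jV(u,j)=\vartheta_0+\Big(1-\frac1L\Big)\beta^\top u+\frac{\|\beta^+\|_1}{L},\qquad V(\mathsf g(z))=\vartheta_0+\frac{|\beta^\top h_i|}2+\frac{\beta^\top z}2 .$$
Put $\beta'=\lambda\beta+\frac q2(\vartheta_\oplus-\vartheta_\ominus)w$. At setting $u$, the value of $PV$ is a constant plus $\beta'^\top u$. At the probe $\mathsf p(z)$, it is a constant depending only on $i$ plus $\beta'^\top z/4$. The states $\oplus,\ominus$ have their own coordinates. Hence $r+\gamma PV$ is linear, with second component $\gamma\beta'$.

Value iteration now shows that $Q^\star$ is linear. The Bellman equation at $\oplus$ and $\ominus$ gives $\vartheta^\star_\oplus-\vartheta^\star_\ominus=1/(1-\gamma^2)$. Solving the fixed-point equation for $\beta$ gives $\beta^\star=\Lambda w$ with
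$$\Lambda=\frac{\gamma}{2(1+\gamma)(1-\gamma\lambda)}\ge\frac H{18},$$
because $1-\gamma\lambda\le3/H$.

(b) Suppose that $\mu$ spreads mass $\nu$ uniformly over the probes. Suppose that the remaining mass lies on $\oplus$, on $\ominus$ and on the pairs with setting $0$, with at least $2/9$ on each of the three. Since $z$ and $-z$ are equally likely, $\Sigma$ is diagonal, with second block $\frac{\nu\ell}{16m}I$. Thus $\phi^\top\Sigma^{-1}\phi$ equals $2m/\nu$ at probes and is at most $\frac92+\frac{16m^2}{\nu\ell}$ elsewhere. Both are at most $\kappa$. In the independent model we choose such a $\mu$ and take $\eta=1/2$.

In the trajectory model, the behavior chain enters $\{\oplus,\ominus\}$ from any other pair with probability at least $q$, and leaves this set with probability $q$. After $L$ steps it is therefore in this set with probability at least $(1-e^{-2})/2$. Two copies that are both in the set can be made to leave it together and to the same state. They do so within $L$ further steps with probability at least $1-e^{-1}$. Hence two copies couple within $2L$ steps with probability at least $0.1$, which gives $\tau\le28L\le42H$.

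The stationary law charges no nonzero setting and is uniform on the probes. Consequently it gives equal mass to $\oplus$ and $\ominus$ and does not depend on $w$. Let $R$ be the mass of $\{\oplus,\ominus\}$. By the balance equations, the probes have mass $q\eta R$, and the pairs with setting $0$ have mass $R(1-\eta(1-\lambda/2))\in[R/2,R]$. Hence $R\ge4/9$, and $\mu$ has the required form. As $\eta$ ranges over $(0,1/2]$, the probe mass takes every value in $(0,2q/9]$, so we can make it equal to $\nu$. From any pair, the chain then moves to a probe of index $i$ with probability at most $q\eta/m\le3\nu/m$.

(c) Among the observed transitions, only those out of probes depend on $w$, and their expected number is $n\nu$. At a probe, each of $\oplus,\ominus$ has probability at least $3/16$. Each of these probabilities changes by at most $q\|w-w'\|_1/8$. The claim follows from $\mathrm{KL}\le\chi^2$ and the chain rule. ∎

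We also need a classical fact about approximating the absolute value.

**Lemma 3.4 ([5, Lemma 1], with Bernstein's approximation rate).** There is $c_1>0$ with the following property. For every even $k\ge2$, there are symmetric probability measures $\Pi_0,\Pi_1$ on $[-1,1]$ with equal moments up to order $k$ and $\int|\omega|\,d\Pi_1-\int|\omega|\,d\Pi_0\ge c_1/k$.

*Proof of Theorem 3.3.* We treat both models together. We use Hadamard rows for (i) and unit vectors for (ii). The conditions on $\kappa$ then ensure that Lemma 3.3(b) applies. By telescoping, every policy $\pi$ satisfies
$$V^\star(s_0)-V^\pi(s_0)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi\big[V^\star(S_t)-Q^\star(S_t,A_t)\big],\tag{5}$$
and all terms are nonnegative. We also use that $L^{-1}\sum_{t\ge1}\gamma^{2t}\ge1/9$.

*Assertion (i).* Draw $w$ uniformly from $\{\pm\delta\}^m$, where $\delta=\min\{1/m,\,H/\sqrt{2n\nu}\}$. By Lemma 3.3(c) and Pinsker's inequality, flipping one sign changes the law of the data by at most $1/2$ in total variation. Any randomized guess of the sign of $w_i$ from the data is therefore wrong with probability at least $1/4$.

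Run the learned policy from $s_0$, and fix $t\ge1$ and $i$. Consider the event that $\{\oplus,\ominus\}$ has not been reached by time $t$ and that the set $I_j$ presented at time $t$ contains $i$. Its probability is $\gamma^t/L$, whatever $w$ and the data are. Given this event and the data, the law of the run up to time $t$ does not depend on $w$.

The bit written in coordinate $i$ is thus a randomized guess of $\mathbf 1\{w_i>0\}$. By Lemma 3.3(a), each wrong bit adds $\Lambda\delta$ to $V^\star(S_t)-Q^\star(S_t,A_t)$. By (5), the loss averaged over $w$ is at least
$$\frac{m\Lambda\delta}{4L}\sum_{t\ge1}\gamma^{2t}\ge\frac{mH\delta}{648}=\frac1{648}\min\Big\{H,\sqrt{\frac{\kappa H^4m}{42\,n}}\Big\}.$$

*Assertion (ii).* Apply (5) to the behavior policy started at $s_0$. The probes $z$ and $-z$ are equally likely at all times, so the law of each $S_t$ does not depend on $w$. The gap $V^\star-Q^\star$ equals $\Lambda\sum_{i\in I_j}w_i^+$ at $(0,j)$ and $\Lambda(w^\top z)^+$ at $\mathsf g(z)$. At any time, the gates have total probability at most $q$. Hence
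$$V^\star(s_0)=v_0+\Lambda\sum_{i=1}^m\big(a_iw_i^++a'|w_i|\big),\qquad \tfrac19\le a_i\le2,\quad 0\le a'\le1,\tag{6}$$
where $v_0$, $a_i$ and $a'$ do not depend on $w$.

Let $k$ be the smallest even integer with $2^k\ge2m$, and put
$$\delta=\min\Big\{\frac1m,\sqrt{\frac{mkH^2}{10\,n\nu}}\Big\}.$$
For $\iota=0,1$, consider the prior under which the $w_i/\delta$ are i.i.d. with law $\Pi_\iota$.

We first bound the distance between the two mixture laws of the data. Whenever a probe leads to $\oplus$ or $\ominus$, hide which of the two it was. In the trajectory model, hide this label for the whole sojourn. The remaining data have a law that does not depend on $w$. Given these data and $w$, the hidden labels are independent signs. After multiplication by the sign of $z$, a label coming from a probe of index $i$ has mean $\chi w_i$, where $\chi=q/(4-2\lambda)\le q/2$. Let $N_i$ be the number of such labels.

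Conditionally on the remaining data, each mixture is a product over $i$. Relative to the uniform law on $\{\pm1\}^{N_i}$, its $i$-th factor has density $y\mapsto\int\prod_t(1+\chi\delta\omega y_t)\,d\Pi_\iota(\omega)$. By Parseval's identity and Lemma 3.4, the total variation distance between the two $i$-th factors satisfies
$$\mathrm{TV}_i^2\le\sum_{j>k}\binom{N_i}{j}(\chi\delta)^{2j}.$$
Lemma 3.3(b) gives $\mathbb E\binom{N_i}j\le(3n\nu/m)^j/j!$. Therefore
$$\mathbb E[\mathrm{TV}_i^2]\le\sum_{j>k}\frac{(3k/40)^j}{j!}\le\sum_{j>k}4^{-j}\le4^{-k}.$$
The two mixtures are thus within $m2^{-k}\le1/2$ in total variation.

By (6) and symmetry, the two prior means of $V^\star(s_0)$ differ by at least $g=c_1\Lambda m\delta/(18k)$. The prior standard deviations are at most $3\Lambda\delta\sqrt m$. This is at most $g/16$ once $m$ exceeds a universal constant $m_0$.

The test that compares $\widehat V$ with the midpoint of the two means errs with probability at least $1/4$ under one of the priors. By Chebyshev's inequality, $|\widehat V-V^\star(s_0)|\ge g/4$ then has probability at least $\frac14-\frac1{16}$ under that prior, and hence for some $w$. The condition on $n$ gives $g\ge c\sqrt{\kappa H^4D/(n\ln(2D))}$.

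If $m\le m_0$, compare $w=0$ with $w=(\delta,0,\dots,0)$ instead, where now $\delta=\min\{1,H/\sqrt{2n\nu}\}$. The two laws are within $1/2$ in total variation by Lemma 3.3(c). By (6), the two values differ by at least $\Lambda\delta/9\ge c\sqrt{\kappa H^4/n}$. This suffices because $D\le10m_0$. ∎

**Corollary 3.2 (Minimax rate).** In the independent model, let $H\ge2$, $A\ge2$, $d\ge5$ and $\kappa\ge CD$. For every $n\ge1$, up to universal constants,
$$\inf_{\widehat\pi}\ \sup_{\mathfrak M}\ \big(V^\star(s_0)-\mathbb E[V^{\widehat\pi}(s_0)]\big)\ \asymp\ \min\left\{H,\ \sqrt{\frac{\kappa H^4\min\{d,H\ln A\}}{n}}\right\}.$$
If $d\ge H\ln A$, then the following also hold.

(i) Recursion (1) with $b=1$ attains this rate.

(ii) Under the conditions of Theorem 3.3(ii), the worst-case mean-squared error of $V_n(s_0)$ is within a factor $C\ln(2D)$ of the minimax value.

(iii) Consider the trajectory model with $\tau\le42H$, $n\ge2$, $\varepsilon_n\ln n\le1$, and $\kappa$ as in Theorem 3.3(iii). Then (i) and (ii) hold for the method of Corollary 3.1.

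*Proof.* Theorem 3.3 gives the lower bounds, and the loss never exceeds $H$. For $d\ge H\ln A$, the upper bounds are Theorem 3.1 and Corollary 3.1. For smaller $d$, use Proposition A.2. ∎

**Remark 3.1 (Selection of the safety margin).** A purpose of the radius in [21] is to guarantee underestimation. In the independent model, Markov's inequality shows that $V_n(s_0)-4\sigma_n\le V^\star(s_0)$ with probability at least $1-e^{-p}$. One final shift of order $\varepsilon_n$ therefore suffices.

In the setting of Corollary 3.2(ii), this margin is nearly necessary. Suppose that an estimator lies below $V^\star(s_0)$ with probability at least $0.9$ throughout $\mathfrak M$. By Theorem 3.3(ii), on some instance it falls short by at least $c\varepsilon_n/\sqrt{\ln(2D)}$ with probability at least $1/12$.

**Remark 3.2 (Access to a simulator).** With a simulator, one can sample from a G-optimal design, for which $\Sigma$ is known and $\kappa\le d$ [13]. Theorem 3.1 then gives expected loss $\epsilon$ at any given initial state from $O(dH^5\ln A/\epsilon^2)$ samples. This is below the $d^2H^3/\epsilon^2$ needed for unrestricted action sets [26] once $d\gg H^2\ln A$. Our lower bounds do not apply to this model.

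## 4 Discussion and Conclusion

For independent data with Bellman-complete features, and under the conditions of Corollary 3.2, policy optimization costs a factor $\min\{d,H\ln A\}$ more than the policy-evaluation rate $\kappa H^4/\epsilon^2$. In high dimension, whitened Q-learning attains the resulting bound. For large $n$, the extra factor enters its value estimate only through overestimation. Still, no algorithm, including Double, Maxmin and 2RA Q-learning, can improve its worst-case policy loss by more than a constant.

These are worst-case statements, and the hard instances have action gaps of order $n^{-1/2}$. Bias control can still help in particular environments. We leave open whether a stationary policy attains the same rate, whether the logarithmic gap for the mean-squared error can be closed, and what the sharp rate is with a simulator.

## A Additional Upper Bounds

### A.1 Unknown Covariance

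**Proposition A.1.** Consider the independent model under Assumption 2.1, with $n\ge2$. There is a variant of (1) that does not use $\Sigma$ and has loss at most $C\varepsilon_n+C\kappa H^2\ln(dn)/n$.

*Proof.* Take $b=\lceil16\kappa\ln(dn)\rceil$, $K=\lfloor n/b\rfloor$, $B=50p\kappa H^2/b$ and $k_0=4H+6B$. In (1), replace $\Sigma^{-1}$ by the pseudoinverse of the block covariance $\widehat\Sigma=b^{-1}\sum_i\phi(X_i)\phi(X_i)^\top$.

Under Assumption 2.1(ii), the matrix Chernoff bound [23] gives $\mathbb P(\widehat\Sigma\not\succeq\Sigma/2)\le de^{-b/(8\kappa)}$. So all blocks satisfy $\widehat\Sigma\succeq\Sigma/2$, except on an event that adds at most $H/n$ to the loss. Condition on pairs $X_1,\dots,X_n$ with this property.

The weights $c_i=\phi(x)^\top\widehat\Sigma^{-1}\phi(X_i)/b$ satisfy $\sum_ic_i^2\le2\kappa/b$, and $\sum_ic_if(X_i)=f(x)$ for linear $f$. Hence (3) holds with
$$\xi_k(x)=\sum_ic_i\zeta_i,\qquad\zeta_i=\gamma\big(V_k(S_i')-PV_k(X_i)\big).$$
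Assume inductively that $\|\Delta_k\|^2_{(p)}$ and $\|\Gamma_k\|^2_{(p)}$ are at most $F_k(B)$, which is at most $4H^2$. Since $S_i'$ is independent of $Q_k$, Lemma 3.1 gives $\|\zeta_i\|_p\le5H$.

We now use the inequality $\|Y+\zeta\|_p^2\le\|Y\|_p^2+(p-1)\|\zeta\|_p^2$, which holds whenever $\mathbb E[\zeta|Y]=0$ [19]. Applying it to one summand at a time bounds both squared norms at step $k+1$ by the left side of (2). This closes the induction.

As in Theorem 3.1, the conditional loss is at most $3\sqrt{F_K(B)}$. Finally, $K+k_0\ge\max\{n/b,6B\}$ gives $\sqrt{F_K(B)}\le4H^2b/n+7H\sqrt{Bb/n}$. ∎

### A.2 Low Dimension

The next bound is a standard uniform-convergence argument. We include it to obtain Corollary 3.2 without logarithmic factors.

**Proposition A.2.** In the independent model under Assumption 2.1, there is an algorithm with loss at most $C\sqrt{\kappa H^4d/n}$.

*Proof.* We may assume that $n\ge\kappa d$ and, after whitening, that $\Sigma=I$. The set $\Theta=\{\theta:0\le Q_\theta\le H\}$ is convex and compact. For $\theta\in\Theta$, put
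$$\widehat g(\theta)=\frac1n\sum_t\phi(X_t)\big(r(X_t)+\gamma V_{Q_\theta}(S_t')\big).$$
Its mean $g(\theta)$ is the parameter of $TQ_\theta$ and lies in $\Theta$. Let $Z=\sup_{\theta\in\Theta}\|\widehat g(\theta)-g(\theta)\|_2$.

The variable $Z$ is the supremum of the empirical process indexed by the functions $v^\top\phi(x)\,(r(x)+\gamma V_{Q_\theta}(s'))$, with $\|v\|_2\le1$ and $\theta\in\Theta$. Let $\widehat\Sigma$ be the sample covariance of the features. The empirical $L^2$ distance between two such functions is at most
$$\|\widehat\Sigma\|^{1/2}\big(H\|v-v'\|_2+\|Q_\theta-Q_{\theta'}\|_\infty\big).$$
Both index sets lie in balls of normed spaces of dimension at most $d$. Their covering numbers at relative scale $z\le1$ are thus at most $(3/z)^d$. Moreover, $\mathbb E\|\widehat\Sigma-I\|_F^2\le\kappa d/n\le1$. Symmetrization and Dudley's entropy bound give $\mathbb EZ\le CH\sqrt{d/n}$.

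Set $\theta_0=0$, and let $\theta_{k+1}$ be the Euclidean projection of $\widehat g(\theta_k)$ onto $\Theta$. Then $\|Q_{k+1}-TQ_k\|_\infty\le\sqrt\kappa Z$. The identities (3) hold with $\alpha_k=1$ and $\xi_k=Q_{k+1}-TQ_k$, and they give
$$\|\Delta_K\|_\infty\le H\sqrt\kappa Z+\gamma^KH,\qquad\|\Gamma_K\|_\infty\le H\sqrt\kappa Z .$$
The policy with all indices marked therefore has loss at most $2H\sqrt\kappa\,\mathbb EZ+\gamma^KH$. Taking $K$ large completes the proof. ∎
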